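\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm,amsthm}
\usepackage{graphicx}
\usepackage{hyperref}

\newcommand{\dv}[1]{{\boldsymbol{#1}}}
\newcommand{\rs}[1]{\mathsf{#1}}
\newcommand{\rv}[1]{\bm{\mathsf{#1}}}
\newcommand{\gth}{\gamma_{\mathrm{th}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Arbitrary Correlation in GSC/MRC Systems under Rayleigh Fading: A Concave-Order Comparison and Universal Outage Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether branch correlation can improve a receiver that combines the $m$ strongest of $M$ antennas (GSC/MRC). For Rayleigh fading with any covariance matrix and any $m$, we prove that the output SNR is dominated, in the increasing concave order, by that of independent branches with the same powers. Hence independence maximizes the mean SNR and the ergodic capacity, and minimizes the average of every error probability that is convex and decreasing in the SNR. We then show that correlation can divide the outage probability by at most $e$, at every threshold, and that $e$ cannot be replaced by a constant below $2$. For equal branch powers, the factor tends to one as the outage becomes rare, uniformly in $M$, $m$ and the correlation, and independence is exactly optimal once its outage probability is at most $2^{-M}$. The main tool is a new Gaussian comparison inequality for the dimension of a sum of subspaces, which we prove by counting vector-valued polynomials. Under Rician fading, correlation can reduce the outage by an unbounded factor. For equal powers, equal $K$-factors and a nonsingular covariance, we bound this factor explicitly.
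\end{abstract}

\section{Introduction}

A generalized selection combining receiver with maximum ratio combining (GSC/MRC) observes $M$ antennas and connects the $m$ strongest to its radio frequency chains \cite{win1999}. It includes selection combining (SC, $m=1$) and MRC ($m=M$). Its analysis is simplest for independent branches, whereas the branches of a compact array are correlated. Correlation is commonly regarded as an impairment, so that the independent model serves as the best case. Our purpose is to determine how far this view is correct.

For Rayleigh fading, the two extreme receivers are well understood. For SC, independence minimizes the outage probability (OP) at every threshold. This is an inequality of \v{S}id\'ak type \cite{sidak1967}, and a special case of the Gaussian correlation inequality \cite{royen2014}. For MRC, only the eigenvalues of the covariance matter, so majorization applies \cite{bock1987,jorswieck2005}, and the outage-optimal spectrum is known \cite{abbe2013}. Neither approach covers $1<m<M$. The outage event is then not a product of single-branch events, and the output is not a quadratic form.

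Work on this intermediate range has concentrated on evaluation. There are exact expressions for correlated fading models \cite{mallik2002,dash2026}, and high-SNR asymptotics for a fixed covariance \cite{song2014}. Ghazal, Ben Rached and Al-Naffouri \cite{ghazal2025} recently gave rare-event estimators of the OP under correlated Rician fading. They point out that the joint law of the power gains is intractable, and they observe numerically that the OP grows with the correlation in an equicorrelated example. That observation is our starting point. We are not aware of a published comparison with independent fading that holds for every covariance and every $m$.

There is a reason to expect such a comparison to be delicate. Mallat and Zeitouni \cite{mallat2011} asked whether independence maximizes the mean energy of the $m$ largest coordinates of a \emph{real} Gaussian vector with given variances. They report a counterexample of van Handel with $M=3$ and $m=2$. Related comparisons of means are known up to multiplicative factors \cite{litvak2018,gao2026}, but these do not control rare events. An exact comparison must therefore use the fact that the channel is complex. Inequalities specific to complex Gaussian vectors exist for products of plurisubharmonic functions \cite{barthe2022}, a class that does not contain the bounded performance measures considered here.

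In this paper, we (i) prove that the expected dimension of a sum of subspaces, each growing with the power of one Rayleigh branch, is largest under independence; (ii) deduce that independent Rayleigh branches are optimal for every concave increasing function of the GSC/MRC output; (iii) show that correlation never divides the Rayleigh OP by more than $e$, and that factors arbitrarily close to $2$ occur; (iv) show that, for equal powers, this factor tends to one uniformly in the rare-event regime, and equals one below an explicit threshold; and (v) give a version for Rician fading with equal powers, equal $K$-factors and a nonsingular covariance.

Section \ref{sec:problem} sets the notation. Section \ref{sec:average} gives the subspace inequality and the comparison of average performance. Section \ref{sec:outage} treats the OP, and Section \ref{sec:rician} treats Rician fading. Section \ref{sec:table} compares the results with earlier ones, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

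\section{Problem Formulation} \label{sec:problem}

Let $M\geq 2$ and $1\leq m\leq M$. The channel vector is
\begin{equation}
\rv{h}\sim\mathcal{CN}(\dv{\mu},\dv{\Sigma}),\qquad \Sigma_{ii}=\sigma_i^2>0 .
\end{equation}
Except in Section \ref{sec:rician}, the fading is Rayleigh, i.e., $\dv{\mu}=\dv{0}$, and $\dv{\Sigma}$ may be singular. The power gains are $\rs{X}_i=|\rs{h}_i|^2$. The normalized output SNR is $H(\rv{X})$, where
\begin{equation}
H(\dv{x})=\max_{|S|=m}\sum_{i\in S}x_i .
\end{equation}
The \emph{reference channel} $\rv{X}^\circ$ has independent components and the same marginals as $\rv{X}$. We write
\begin{equation}
F(t)=\mathbb{P}[H(\rv{X})\leq t],\qquad F_\circ(t)=\mathbb{P}[H(\rv{X}^\circ)\leq t].
\end{equation}
For a threshold $\gth>0$, the two outage probabilities are $P=F(\gth)$ and $P_\circ=F_\circ(\gth)$.

Throughout, $\rs{E}_0,\rs{E}_1,\ldots$ are independent exponential variables of mean one. By R\'enyi's representation \cite{renyi1953}, the decreasing order statistics of $M$ such variables are jointly distributed as $\sum_{j=k}^M\rs{E}_j/j$, $k=1,\ldots,M$. For unit powers this gives the known formula \cite{win1999}
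\begin{equation}
H(\rv{X}^\circ)\stackrel{d}{=}\sum_{j=1}^M c_j\rs{E}_j,\qquad c_j=\min\{1,m/j\}. \label{eq:renyi}
\end{equation}

We also use polar coordinates. There are unit vectors $\dv{a}_1,\ldots,\dv{a}_M\in\C^M$ such that we may take $\rs{h}_i=\sigma_i\dv{a}_i^H\rv{z}$, with $\rv{z}\sim\mathcal{CN}(\dv{0},\dv{I}_M)$. Write $\rv{z}=\sqrt{\rs{G}}\,\rv{u}$. Here $\rv{u}$ is uniform on the unit sphere, and $\rs{G}\sim\mathrm{Gamma}(M,1)$ is independent of $\rv{u}$. Then
\begin{equation}
\begin{aligned}
\rs{X}_i&=\sigma_i^2\rs{G}\rs{Y}_i, & \rs{Y}_i&=|\dv{a}_i^H\rv{u}|^2,\\
\rs{X}_i^\circ&=\sigma_i^2\rs{G}\rs{Y}_i^\circ, & \rs{Y}_i^\circ&=|\rs{u}_i|^2 .
\end{aligned} \label{eq:polar}
\end{equation}
The vector $\rv{Y}^\circ$ is uniform on the simplex $\{y_i\geq0,\ \sum_i y_i=1\}$. Every $\rs{Y}_i$ and every $\rs{Y}_i^\circ$ has the $\mathrm{Beta}(1,M-1)$ distribution.

\section{Comparison Results: Average Performance} \label{sec:average}

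\subsection{An Inequality for Sums of Subspaces}

Assign to each branch a subspace that grows with its power. The following theorem says that independent branches span the most on average, however the subspaces are positioned.

\begin{theorem} \label{thm:rank}
For $i=1,\ldots,M$ and $y\in[0,1]$, let $V_i(y)$ be a linear subspace of $\C^n$, with $V_i(y)\subseteq V_i(y')$ whenever $y\leq y'$. Then, for all unit vectors $\dv{a}_1,\ldots,\dv{a}_M\in\C^M$,
\begin{equation}
\E\Big[\dim\sum_{i=1}^M V_i(\rs{Y}_i)\Big]\leq \E\Big[\dim\sum_{i=1}^M V_i(\rs{Y}_i^\circ)\Big]. \label{eq:rank}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rank}.
\end{proof}

Conditioning on $\rs{G}$ gives the same inequality for $\rv{X}$ and $\rv{X}^\circ$, with subspaces indexed by $[0,\infty)$. The case $n=1$ is the \v{S}id\'ak-type inequality for SC.

The proof does not use the joint density of the gains. It expresses the independent side of \eqref{eq:rank} through the dimension of a space of vector-valued polynomials. This dimension does not depend on the correlation. It is also the integral of the trace of a reproducing kernel, and that kernel can be bounded one branch at a time. Scalar kernels of this kind are known as partial Bergman kernels. We take from that literature \cite{shiffman2004,ross2017} the fact that restricting the exponents of a polynomial confines its kernel to a region of the sphere.

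\subsection{The Increasing Concave Order}

After discretization, the truncated output $\min\{H(\dv{x}),t\}$ is proportional to the dimension of a sum of subspaces. Theorem \ref{thm:rank} therefore controls the distribution of the output, and not only its mean. For functions $\phi_1,\ldots,\phi_M$, write $\dv{\phi}(\dv{x})=(\phi_1(x_1),\ldots,\phi_M(x_M))$.

\begin{theorem} \label{thm:icv}
Consider Rayleigh fading with any $M$, $m$ and $\dv{\Sigma}$. Let $\phi_i:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\psi:[0,\infty)\to\mathbb{R}$ be continuous, convex and nonincreasing. Then
\begin{equation}
\E\,\psi\big(H(\dv{\phi}(\rv{X}))\big)\geq \E\,\psi\big(H(\dv{\phi}(\rv{X}^\circ))\big). \label{eq:icv}
\end{equation}
The same holds with $\rv{Y},\rv{Y}^\circ$ in place of $\rv{X},\rv{X}^\circ$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:icv}.
\end{proof}

For $\phi_i(x)=x$, this says that $H(\rv{X})$ is smaller than $H(\rv{X}^\circ)$ in the increasing concave order. In particular, for every SNR scale $s>0$,
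\begin{align}
\E\ln\big(1+sH(\rv{X})\big)&\leq \E\ln\big(1+sH(\rv{X}^\circ)\big),\\
\E\, Q\big(\sqrt{2sH(\rv{X})}\big)&\geq \E\, Q\big(\sqrt{2sH(\rv{X}^\circ)}\big),
\end{align}
where $Q$ is the Gaussian tail function. These are the ergodic capacity and the BPSK error rate. The theorem also covers every conditional error probability that is a positive mixture of decaying exponentials, such as that of PSK of any order. For unit powers, \eqref{eq:renyi} turns the comparison into closed-form bounds that hold for every correlation matrix:
\begin{equation}
\E H(\rv{X})\leq\sum_{j=1}^M c_j,\qquad
\E e^{-sH(\rv{X})}\geq\prod_{j=1}^M\frac{1}{1+sc_j}.
\end{equation}

\begin{remark}[Equal gain combining]
The choice $\phi_i(x)=\sqrt{x}$ gives the same ordering for the sum of the $m$ largest envelopes, which is the output amplitude of GSC with equal gain combining.
\end{remark}

\begin{remark}[Nakagami and MIMO channels]
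Let $\rs{X}_i=\sum_{l=1}^L|\rs{h}_{i,l}|^2$, where the $L$ columns are independent Rayleigh vectors with arbitrary covariances. Then \eqref{eq:icv} still holds. Indeed, we can decorrelate one column at a time, conditioning on the others and absorbing their contribution into $\phi_i$. This covers the usual correlated Nakagami model with an integer parameter, and norm-based receive antenna selection with $L$ uncorrelated transmit antennas.
\end{remark}

\section{Comparison Results: Outage Probability} \label{sec:outage}

The indicator of an outage is not convex, so Theorem \ref{thm:icv} does not apply to it directly. Nor can $P\geq P_\circ$ hold in general at all thresholds: for $m=M$, the two outputs have the same mean and usually different laws. We show that the possible gain from correlation is nevertheless small.

\subsection{Arbitrary Thresholds}

\begin{theorem} \label{thm:e}
For Rayleigh fading with any $M$, $m$, $\dv{\Sigma}$ and $\gth$,
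\begin{equation}
P\geq P_\circ/e. \label{eq:e}
\end{equation}
More precisely, for $t>0$ let $\bar t=\E[H(\rv{X}^\circ)\mid H(\rv{X}^\circ)\leq t]$. Then
\begin{equation}
F(\bar t)\geq F_\circ(t)/e. \label{eq:tailmean}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:e}.
\end{proof}

Some constant is needed in \eqref{eq:e}, even for arbitrarily rare outages.

\begin{proposition} \label{prop:half}
For every $\epsilon>0$, there are $M$, $m$, $\gth$ and a Rayleigh channel with unequal powers such that $P_\circ<\epsilon$ and $P<(\frac12+\epsilon)P_\circ$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:half}.
\end{proof}

\subsection{Exact Optimality below an Explicit Threshold}

Theorem \ref{thm:icv} holds for the angular variables $\rv{Y}$ alone. The radial variable $\rs{G}$ is therefore free to smooth the indicator, and for low thresholds this removes the constant. Let $y_M$ be the unique positive root of
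\begin{equation}
\sum_{k=0}^{M-1}\frac{y^k}{k!}=\frac{y^M}{(M-1)!}. \label{eq:yM}
\end{equation}
For example, $y_2\approx1.62$, $y_4\approx2.95$ and $y_8\approx5.80$.

\begin{theorem} \label{thm:exact}
For Rayleigh fading with any $M$, $m$ and $\dv{\Sigma}$, we have $P\geq P_\circ$ whenever
\begin{equation}
\gth\leq y_M\min\Big\{\min_i\sigma_i^2,\ \frac{m}{\sum_i\sigma_i^{-2}}\Big\}. \label{eq:range}
\end{equation}
Moreover, $M\ln2<y_M\leq M$. If the powers are equal, \eqref{eq:range} holds whenever $P_\circ\leq2^{-M}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The range \eqref{eq:range} does not depend on the correlation. For $M=8$, $m=4$ and unit powers, no correlation matrix improves on independence at any $\gth\leq2.9$.

\subsection{Equal Powers in the Rare-Event Regime}

For a large array, the level $2^{-M}$ lies below the outage probabilities of interest. The next theorem depends only on the rarity of the outage.

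\begin{theorem} \label{thm:rare}
For Rayleigh fading with equal powers, any $M$ and $m$, any correlation matrix and any $\gth$,
\begin{equation}
P\geq P_\circ\exp\Big(-\frac{17}{\ln(1/P_\circ)}\Big). \label{eq:rare}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rare}.
\end{proof}

Hence the minimum of the OP over all correlation matrices is $(1-o(1))P_\circ$ as $P_\circ\to0$, uniformly in $M$ and $m$. We have not optimized the constant $17$. By Proposition \ref{prop:half}, the assumption of equal powers cannot be dropped.

\section{Comparison Results: Rician Fading} \label{sec:rician}

In this section, $\dv{\Sigma}$ is nonsingular, $\sigma_i^2=1$ and $|\mu_i|^2=K$ for all $i$. The reference channel now has independent Rician branches. Put $\kappa=\dv{\mu}^H\dv{\Sigma}^{-1}\dv{\mu}$.

As $\gth\to0$, the outage region shrinks to the origin. So $P/P_\circ$ tends to the ratio of the two Gaussian densities there, which is $e^{MK-\kappa}/\det\dv{\Sigma}$. For equal means and a constant correlation $\rho$,
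\begin{equation}
\kappa=\frac{MK}{\lambda},\qquad \det\dv{\Sigma}=\lambda(1-\rho)^{M-1}, \label{eq:const}
\end{equation}
where $\lambda=1+(M-1)\rho$. For any $K>0$, the limiting ratio tends to zero as $\rho\downarrow-1/(M-1)$. Thus \eqref{eq:e} has no Rician analogue with an absolute constant. The gain is controlled by $\kappa$ instead.

\begin{proposition} \label{prop:rice}
Under the assumptions of this section,
\begin{equation}
P\geq c\,P_\circ\exp\Big(MK\Big(1-\frac{\gth}{m}\Big)-\kappa\Big),
\end{equation}
where $c=1$ if $\gth\leq m y_M/M$, and $c=1/e$ otherwise.
\end{proposition}
\begin{proof}
See Appendix \ref{app:rice}.
\end{proof}

Consider the equicorrelated example of \cite{ghazal2025}, which has $M=8$, $m=4$ and equal means. Proposition \ref{prop:rice} and \eqref{eq:const} give $P\geq P_\circ$ for all $0.2\leq\rho<1$, all $\gth\leq7/3$ and all $K$.

\section{Summary of the Guarantees} \label{sec:table}

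Table \ref{tab:summary} places the Rayleigh results next to the known ones for SC and MRC. Every row allows arbitrary correlation.

\begin{table}[ht]
\centering
\caption{Comparisons with Independent Rayleigh Fading}
\label{tab:summary}
\resizebox{\columnwidth}{!}{\begin{tabular}{|c|c|c|c|c|}
\hline
Result & $m$ & Powers & Range & Conclusion \\ \hline
\cite{sidak1967,royen2014} & $1$ & any & all $\gth$ & $P\geq P_\circ$ \\ \hline
\cite{abbe2013} & $M$ & equal & $P_\circ\leq1/2$ & $P\geq P_\circ$ \\ \hline
Theorem \ref{thm:icv} & any & any & all SNRs & increasing concave order \\ \hline
Theorem \ref{thm:e} & any & any & all $\gth$ & $P\geq P_\circ/e$ \\ \hline
Theorem \ref{thm:exact} & any & any & \eqref{eq:range} & $P\geq P_\circ$ \\ \hline
Theorem \ref{thm:rare} & any & equal & all $\gth$ & $P\geq P_\circ e^{-17/\ln(1/P_\circ)}$ \\ \hline
\end{tabular}}
\end{table}

\section{Conclusion} \label{sec:conclusion}

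We compared GSC/MRC reception over an arbitrarily correlated Rayleigh channel with reception over independent branches of the same powers. Independence is optimal in the increasing concave order. For the outage probability, it is optimal up to a factor $e$ in general, and exactly optimal below an explicit threshold. For equal powers, the factor tends to one as the outage becomes rare. All of these results rest on one inequality for sums of subspaces.

Three questions are left open. First, the best constant in \eqref{eq:e} lies between $1/e$ and $1/2$, and we have not determined it. Second, for equal powers we expect $P\geq P_\circ$ for all $\gth\leq\E H(\rv{X}^\circ)$, but for general $m$ we have proved the exact inequality only in the range \eqref{eq:range}. Third, we do not know whether Theorem \ref{thm:rank} extends from dimensions of sums to all submodular functions.

\appendices

\section{Proof of Theorem \ref{thm:rank}} \label{app:rank}

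Let $W_i(y)=V_i(y)^\perp$, and let $\dv{\Pi}_i(y)$ be the orthogonal projector onto $W_i(y)$. These subspaces decrease with $y$. Put
\[
w(\dv{y})=\dim\bigcap_{i=1}^M W_i(y_i)=n-\dim\sum_{i=1}^M V_i(y_i).
\]
We must show that $\E w(\rv{Y})\geq\E w(\rv{Y}^\circ)$.

Nested subspaces of equal dimension coincide. So all the maps $W_i$ are locally constant outside a finite set $J\subset[0,1]$. Almost surely, no $\rs{Y}_i$ or $\rs{Y}_i^\circ$ lies in $J$. By bounded convergence, $\E w(\rv{Y})$ is a continuous function of the unit vectors $\dv{a}_i$. We may therefore assume that they form a basis of $\C^M$.

\textit{Step 1: Kernels.} Fix an integer $N\geq1$. Multi-indices $\alpha,\beta$ range over the $D=\binom{N+M-1}{M-1}$ vectors of $M$ nonnegative integers with sum $N$. Let $\mathcal{P}$ be the space of $\C^n$-valued homogeneous holomorphic polynomials of degree $N$ on $\C^M$, with the inner product
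\[
\langle \dv{p},\dv{q}\rangle=D\,\E\big[\dv{q}(\rv{u})^H\dv{p}(\rv{u})\big].
\]
Let $\zeta_1,\ldots,\zeta_M$ be the coordinates in any orthonormal basis of $\C^M$. Distinct monomials $\zeta^\beta$ are orthogonal on the sphere, and the Dirichlet moment formula gives $D\,\E|\zeta^\beta|^2=\beta!/N!$. So the monomials $\sqrt{N!/\beta!}\,\zeta^\beta$ are orthonormal.

For a subspace $\mathcal{F}\subseteq\mathcal{P}$ with orthonormal basis $(\dv{p}_k)$, define the $n\times n$ matrix
\[
\dv{B}_{\mathcal{F}}(\dv{u})=\sum_k \dv{p}_k(\dv{u})\dv{p}_k(\dv{u})^H .
\]
It is positive semidefinite and does not depend on the chosen basis. By the definition of the inner product,
\begin{equation}
\E\tr\dv{B}_{\mathcal{F}}(\rv{u})=\frac{\dim\mathcal{F}}{D}. \label{eq:trace}
\end{equation}
If $\mathcal{F}\subseteq\mathcal{F}'$, extending the basis shows that $\dv{B}_{\mathcal{F}}(\dv{u})\preceq\dv{B}_{\mathcal{F}'}(\dv{u})$.

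\textit{Step 2: A space whose dimension does not depend on the correlation.} Let $b_1,\ldots,b_M$ be the linear forms with $b_j(\dv{a}_i)=\delta_{ij}$. Define
\[
\mathcal{F}_0=\Big\{\sum_\alpha b^\alpha\,\dv{v}_\alpha:\ \dv{v}_\alpha\in\bigcap_{i=1}^M W_i(\alpha_i/N)\Big\}.
\]
The monomials $b^\alpha$ are linearly independent, so $\dim\mathcal{F}_0=\sum_\alpha w(\alpha/N)$. The uniform law on the points $\alpha/N$ converges weakly to the law of $\rv{Y}^\circ$. The function $w$ is bounded and almost surely continuous at $\rv{Y}^\circ$. Hence
\begin{equation}
\lim_{N\to\infty}\frac{\dim\mathcal{F}_0}{D}=\E w(\rv{Y}^\circ). \label{eq:count}
\end{equation}

\textit{Step 3: One branch at a time.} Fix $i$, and choose an orthonormal basis whose first vector is $\dv{a}_i$. In its coordinates $\zeta$, define
\[
\mathcal{F}_i=\Big\{\sum_\beta \zeta^\beta\,\dv{v}_\beta:\ \dv{v}_\beta\in W_i(\beta_1/N)\Big\}.
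\]
The coefficient of $\zeta_1$ in $b_j$ is $b_j(\dv{a}_i)=\delta_{ij}$. So $b^\alpha$ contains only monomials $\zeta^\beta$ with $\beta_1\leq\alpha_i$. For these monomials, $W_i(\alpha_i/N)\subseteq W_i(\beta_1/N)$. Therefore $\mathcal{F}_0\subseteq\mathcal{F}_i$.

An orthonormal basis of $\mathcal{F}_i$ is obtained by multiplying each normalized monomial by an orthonormal basis of $W_i(\beta_1/N)$. At the point $\rv{u}$ we have $|\zeta_1|^2=\rs{Y}_i$ and $\sum_k|\zeta_k|^2=1$. The multinomial theorem gives
\begin{equation}
\dv{B}_{\mathcal{F}_i}(\rv{u})=\sum_{k=0}^N\binom{N}{k}\rs{Y}_i^k(1-\rs{Y}_i)^{N-k}\,\dv{\Pi}_i(k/N).
\end{equation}
This matrix is at most $\dv{I}_n$. By the law of large numbers, it converges to $\dv{\Pi}_i(\rs{Y}_i)$ when $\rs{Y}_i\notin J$.

\textit{Step 4: The limit.} Fix $\rv{u}$ such that no $\rs{Y}_i$ lies in $J$. The matrices $\dv{B}_{\mathcal{F}_0}(\rv{u})$ form a bounded sequence in $N$. By Step 3, every limit point $\dv{B}$ satisfies
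\[
\dv{0}\preceq\dv{B}\preceq\dv{\Pi}_i(\rs{Y}_i),\qquad i=1,\ldots,M.
\]
Hence $\dv{B}$ vanishes on each $V_i(\rs{Y}_i)$, and so on their sum. Its rank is thus at most $w(\rv{Y})$, and its eigenvalues are at most one. It follows that
\[
\limsup_{N\to\infty}\tr\dv{B}_{\mathcal{F}_0}(\rv{u})\leq w(\rv{Y})\quad\text{almost surely.}
\]
The traces are bounded by $n$. The reverse Fatou lemma, together with \eqref{eq:trace} and \eqref{eq:count}, gives $\E w(\rv{Y}^\circ)\leq\E w(\rv{Y})$.

\section{Proof of Theorem \ref{thm:icv}} \label{app:icv}

We write $H$ as a sum of ranks over level sets, as in \cite{gao2026}. We then truncate it by a generic projection, which is a standard operation on linear matroids \cite{oxley2011}.

Choose $\dv{v}_1,\ldots,\dv{v}_M\in\C^m$ such that any $m$ of them are independent, for instance $\dv{v}_i=[1,i,\ldots,i^{m-1}]^T$ for $i=1,\ldots,M$. Fix an integer $n\geq1$, and let $\dv{e}_1,\ldots,\dv{e}_n$ be the standard basis of $\C^n$. For $\dv{k}\in\{0,\ldots,n\}^M$, let
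\[
U(\dv{k})=\operatorname{span}\{\dv{v}_i\otimes\dv{e}_l:\ 1\leq i\leq M,\ 1\leq l\leq k_i\}.
\]
Then
\[
\dim U(\dv{k})=\sum_{l=1}^n\min\big\{m,\#\{i:k_i\geq l\}\big\}=H(\dv{k}).
\]
For each $\dv{k}$, the linear maps $T:\C^m\otimes\C^n\to\C^n$ that fail to have maximal rank on $U(\dv{k})$ form a proper algebraic set. There are finitely many $\dv{k}$, so some $T$ satisfies
\begin{equation}
\dim T\,U(\dv{k})=\min\{H(\dv{k}),n\}\quad\text{for all }\dv{k}. \label{eq:trunc}
\end{equation}

Fix $t>0$. Put $k_i(y)=\min\{n,\lfloor n\phi_i(y)/t\rfloor\}$ and
\[
V_i(y)=\operatorname{span}\{T(\dv{v}_i\otimes\dv{e}_l):\ 1\leq l\leq k_i(y)\}.
\]
These subspaces increase with $y$. Capping the entries of $\dv{x}\geq\dv{0}$ at $t$ does not change $\min\{H(\dv{x}),t\}$. Hence \eqref{eq:trunc} gives
\[
\Big|\frac{t}{n}\dim\sum_i V_i(y_i)-\min\{H(\dv{\phi}(\dv{y})),t\}\Big|\leq\frac{mt}{n}.
\]
Apply Theorem \ref{thm:rank} and let $n\to\infty$. Since $(t-x)_+=t-\min\{x,t\}$, we obtain
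\[
\E\big(t-H(\dv{\phi}(\rv{Y}))\big)_+\geq\E\big(t-H(\dv{\phi}(\rv{Y}^\circ))\big)_+ .
\]

Both outputs lie in a bounded interval $[0,b]$. There, $\psi$ is the uniform limit of its piecewise linear interpolants. Each interpolant has the form $\psi(b)+\sum_k d_k(t_k-x)_+$ with $d_k\geq0$. This proves the theorem for $\rv{Y}$ and $\rv{Y}^\circ$.

For $\rv{X}$ and $\rv{X}^\circ$, condition on $\rs{G}$ in \eqref{eq:polar} and use the functions $y\mapsto\phi_i(\sigma_i^2\rs{G}y)$. The expectations exist in $[-\infty,\infty)$ because $\psi\leq\psi(0)$.

\section{Proof of Theorem \ref{thm:e}} \label{app:e}

As a function of $\rv{z}$, the output $H(\rv{X})$ is a maximum of convex quadratic forms, so its epigraph is convex. Pr\'ekopa's theorem \cite{prekopa1973} states that marginals of log-concave functions are log-concave. Applied to the Gaussian density times the indicator of this epigraph, it shows that $\ln F$ is concave on $(0,\infty)$.

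Fix $t>0$, and note that $0<\bar t\leq t$. By concavity, there is a $\theta$ such that
\[
F(x)\leq F(\bar t)e^{\theta(x-\bar t)}\quad\text{for all }x>0.
\]
Since $F(\bar t)<1$ and $F(x)\to1$ as $x\to\infty$, we have $\theta>0$. Let $s=\bar t+1/\theta$. Then
\[
\E(s-H(\rv{X}))_+=\int_0^sF(x)\,dx\leq\frac{eF(\bar t)}{\theta}.
\]
For the reference channel,
\begin{align*}
\E(s-H(\rv{X}^\circ))_+&\geq\E\big[(s-H(\rv{X}^\circ))\mathbf{1}_{\{H(\rv{X}^\circ)\leq t\}}\big]\\
&=(s-\bar t)F_\circ(t)=\frac{F_\circ(t)}{\theta}.
\end{align*}
Theorem \ref{thm:icv} with $\psi(x)=(s-x)_+$ now gives \eqref{eq:tailmean}. Taking $t=\gth$ and using $\bar t\leq t$ gives \eqref{eq:e}.

\section{Proof of Proposition \ref{prop:half}} \label{app:half}

For a large integer $k$, let $m=k^2$, $n=m2^m$, $M=n+1$ and $L=\ln(n/m)=k^2\ln2$. Set
\[
\gth=m(1+L)+k^{5/4}.
\]
The first $n$ branches have unit power, and form $n/k$ independent groups of $k$ identical gains. The last branch is independent of them and has power $\sigma^2$.

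Among the first $n$ power gains, let $\rs{T}$ be the sum of the $m$ largest, and let $\rs{Z}$ be the $m$-th largest. Then
\[
H(\rv{X})=\max\{\rs{T},\ \rs{T}-\rs{Z}+\rs{X}_M\}.
\]
By dominated convergence,
\begin{equation}
\lim_{\sigma\to\infty}\sigma^2P=\E\big[(\gth-\rs{T}+\rs{Z})\mathbf{1}_{\{\rs{T}\leq\gth\}}\big]. \label{eq:limsigma}
\end{equation}
The same formula holds for $P_\circ$, with the corresponding variables $\rs{T}^\circ$ and $\rs{Z}^\circ$. R\'enyi's representation gives
\begin{align*}
\rs{T}&\stackrel{d}{=}k\sum_{j=1}^{n/k}\min\{1,k/j\}\rs{E}_j, &
\rs{Z}&\stackrel{d}{=}\sum_{j=k}^{n/k}\frac{\rs{E}_j}{j},\\
\rs{T}^\circ&\stackrel{d}{=}\sum_{j=1}^{n}\min\{1,m/j\}\rs{E}_j, &
\rs{Z}^\circ&\stackrel{d}{=}\sum_{j=m}^{n}\frac{\rs{E}_j}{j}.
\end{align*}

Both $\rs{T}$ and $\rs{T}^\circ$ have mean $m(1+L)+\mathcal{O}(k)$. The variance of $\rs{T}^\circ$ is at most $2k^2$, so $\mathbb{P}[\rs{T}^\circ\leq\gth]\to1$ as $k\to\infty$. The variance of $\rs{T}$ lies between $k^3$ and $2k^3$, and its coefficients are at most $k$. Lyapunov's central limit theorem therefore gives $\mathbb{P}[\rs{T}\leq\gth]\to1/2$.

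Finally, $\E|\rs{Z}-L|=\mathcal{O}(1)$ and $\E|\gth-\rs{T}|=\mathcal{O}(k^{3/2})=o(L)$, and the same bounds hold for the reference channel. So the limit \eqref{eq:limsigma} equals $(\frac12+o(1))L$ for $P$, and $(1+o(1))L$ for $P_\circ$. It remains to choose $k$ large, and then $\sigma$ large.

\section{Proof of Theorem \ref{thm:exact}} \label{app:exact}

We first locate $y_M$. The ratio of the left side of \eqref{eq:yM} to the right side is
\[
R(y)=\sum_{j=0}^{M-1}\frac{(M-1)!}{(M-1-j)!\,y^{j+1}}=\int_0^\infty(1+x)^{M-1}e^{-yx}dx.
\]
It decreases from $\infty$ to $0$, so the root is unique. At $y=M$, each of the $M$ terms is at most $1/M$. Hence $y_M\leq M$. The substitution $1+x=e^r$ and Jensen's inequality give
\[
R(y)\geq\int_0^1e^{Mr-y(e^r-1)}dr\geq e^{M/2-y(e-2)}.
\]
Hence $y_M\geq M/(2e-4)>0.696M>M\ln2$.

Let $\Psi(x)=\mathbb{P}[x\rs{G}\leq1]$ for $x\geq0$. Then $\Psi(0)=1$ and
\[
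\Psi'(x)=-\frac{x^{-M-1}e^{-1/x}}{(M-1)!}.
\]
So $\Psi$ is concave on $[0,x_1]$ and convex on $[x_1,\infty)$, where $x_1=1/(M+1)$. Let $x_2=1/y_M>x_1$, and let $\ell$ be the tangent line of $\Psi$ at $x_2$. By \eqref{eq:yM},
\[
\ell(0)=1-e^{-y_M}\sum_{k=0}^{M-1}\frac{y_M^k}{k!}+\frac{y_M^Me^{-y_M}}{(M-1)!}=1 .
\]
By convexity, $\Psi\geq\ell$ on $[x_1,x_2]$. On $[0,x_1]$, the function $\Psi-\ell$ is concave and nonnegative at both ends, so it is nonnegative there too.

Define $\psi=\ell$ on $[0,x_2]$ and $\psi=\Psi$ on $[x_2,\infty)$. Then $\psi$ is continuous, convex and nonincreasing, and $\psi\leq\Psi$. Put $\phi_i(y)=\sigma_i^2y/\gth$. By \eqref{eq:polar} and Theorem \ref{thm:icv},
\begin{equation}
\begin{aligned}
P&=\E\,\Psi\big(H(\dv{\phi}(\rv{Y}))\big)\geq\E\,\psi\big(H(\dv{\phi}(\rv{Y}))\big)\\
&\geq\E\,\psi\big(H(\dv{\phi}(\rv{Y}^\circ))\big).
\end{aligned} \label{eq:chain}
\end{equation}

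Let $s$ be the minimum in \eqref{eq:range}. The weights $s/\sigma_i^2$ lie in $[0,1]$ and have sum at most $m$. Hence $H(\dv{x})\geq\sum_i sx_i/\sigma_i^2$ for all $\dv{x}\geq\dv{0}$. Since $\sum_i\rs{Y}_i^\circ=1$, this gives
\[
H(\dv{\phi}(\rv{Y}^\circ))\geq s/\gth\geq x_2 .
\]
On this range $\psi=\Psi$, so the last term of \eqref{eq:chain} equals $P_\circ$.

For equal powers, rescale so that $\sigma_i^2=1$. Then \eqref{eq:range} reads $\gth\leq my_M/M$. An outage occurs if every gain is at most $\gth/m$, so $P_\circ\geq(1-e^{-\gth/m})^M$. Thus $P_\circ\leq2^{-M}$ implies $\gth\leq m\ln2<my_M/M$.

\section{Proof of Theorem \ref{thm:rare}} \label{app:rare}

Rescale so that $\sigma_i^2=1$. We first show that a small power of $F_\circ$ is convex in the left tail.

\begin{lemma} \label{lem:convex}
Let $\nu$ be a real number with $16\leq\nu\leq M$. Then $F_\circ^{28/\nu}$ is convex on the interval $\{t\geq0:F_\circ(t)\leq e^{-\nu}\}$.
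\end{lemma}

\begin{proof}
Fix $t>0$ in this interval, and let $\theta=(\ln F_\circ)'(t)>0$. With $c_j$ as in \eqref{eq:renyi}, put
\[
\tau_0=1,\quad \tau_j=\frac{\theta c_j}{1+\theta c_j}\ \ (1\leq j\leq M),\quad v=\sum_{j=0}^M\tau_j^2 .
\]
Comparing Laplace transforms shows that $\sum_{j=0}^M\tau_j\rs{E}_j$ has the density
\begin{equation}
p(x)=e^{-x}F_\circ(x/\theta)\prod_{j=1}^M(1+\theta c_j). \label{eq:tilt}
\end{equation}
This density is log-concave and has variance $v$. Its derivative vanishes at $x_0=\theta t$, so $x_0$ is its mode. Differentiating the logarithm of \eqref{eq:tilt} twice gives $(\ln F_\circ)''(t)=\theta^2p''(x_0)/p(x_0)$. For $\eta>0$ it follows that
\[
(F_\circ^\eta)''(t)=\eta\theta^2F_\circ(t)^\eta\Big(\eta+\frac{p''(x_0)}{p(x_0)}\Big).
\]
It therefore suffices to prove $|p''(x_0)|/p(x_0)\leq28/\nu$.

We use two classical facts. A density of variance $v$ has supremum at least $(12v)^{-1/2}$. If it is unimodal, its mode is within $\sqrt{3v}$ of its mean \cite{johnson1951}. Hence
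\begin{equation}
p(x_0)\geq\frac{1}{\sqrt{12v}},\qquad x_0\geq1+\sum_{j=1}^M\tau_j-\sqrt{3v}. \label{eq:mode}
\end{equation}

We claim that $v\geq\nu/4$.

\textit{Case 1: $\theta\geq M/m$.} Every $\tau_j$ is at least $1/2$, so $v\geq M/4\geq\nu/4$.

\textit{Case 2: $\theta<M/m$.} Let $\chi(y)=\ln(1+y)-y/(1+y)$, which is increasing on $[0,\infty)$. By \eqref{eq:tilt} and \eqref{eq:mode},
\[
\nu\leq-\ln F_\circ(t)\leq\sum_{j=1}^M\chi(\theta c_j)+\sqrt{3v}-1+\tfrac12\ln(12v).
\]
Since $v\geq1$, the last three terms add up to at most $2v$. The function $x\ln(1+\theta/x)$ is a primitive of $\chi(\theta/x)$, so
\[
\sum_{j=1}^M\chi(\theta c_j)\leq m\chi(\theta)+m\int_1^\infty\chi(\theta/x)\,dx=\frac{m\theta^2}{1+\theta}=:A .
\]
It remains to check that $A\leq2v$. If $\theta\leq1$, then $v\geq m\tau_1^2=A/(1+\theta)\geq A/2$. If $1<\theta<M/m$, compare the sum defining $v$ with the integral of a nonincreasing function:
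\begin{align*}
v&\geq\int_0^{m\theta}\Big(\frac{m\theta}{\max\{x,m\}+m\theta}\Big)^2dx\\
&=A\Big(\frac12+\frac{1}{1+\theta}-\frac{1}{2\theta}\Big)\geq\frac{A}{2}.
\end{align*}
Thus $\nu\leq4v$, and the claim is proved.

In particular, $v\geq4$. Since $\tau_j\leq1$, two applications of Bernoulli's inequality bound the modulus of the characteristic function of $p$:
\[
\prod_{j=0}^M(1+\tau_j^2\xi^2)^{-1/2}\leq(1+\xi^2)^{-v/2}\leq\Big(1+\frac{v\xi^2}{4}\Big)^{-2}.
\]
By Fourier inversion,
\[
|p''(x_0)|\leq\frac{1}{2\pi}\int_{-\infty}^{\infty}\frac{\xi^2\,d\xi}{(1+v\xi^2/4)^2}=\frac{2}{v^{3/2}} .
\]
With \eqref{eq:mode}, this gives $|p''(x_0)|/p(x_0)\leq2\sqrt{12}/v\leq28/\nu$.
\end{proof}

Now let $\Lambda=\ln(1/P_\circ)$. If $\Lambda\leq17$, then \eqref{eq:rare} follows from Theorem \ref{thm:e}. If $\Lambda\geq M$, then $P_\circ\leq2^{-M}$, and it follows from Theorem \ref{thm:exact}.

In the remaining case, put $\nu=\Lambda-1\in[16,M]$ and $\eta=28/\nu$. Choose $t$ such that
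\[
F_\circ(t)=(1+\eta)^{1/\eta}P_\circ .
\]
This value is at most $eP_\circ=e^{-\nu}$, so $F_\circ^\eta$ is convex on $[0,t]$ by Lemma \ref{lem:convex}. Given $H(\rv{X}^\circ)\leq t$, the variable $F_\circ(H(\rv{X}^\circ))$ is uniform on $[0,F_\circ(t)]$. Jensen's inequality gives
\[
F_\circ(\bar t)^\eta\leq\frac{F_\circ(t)^\eta}{1+\eta}=P_\circ^\eta .
\]
Since $F_\circ$ is strictly increasing, $\bar t\leq\gth$. By \eqref{eq:tailmean} and the inequality $\ln(1+\eta)\geq\eta-\eta^2/2$,
\[
P\geq F(\bar t)\geq e^{-1}(1+\eta)^{1/\eta}P_\circ\geq e^{-\eta/2}P_\circ .
\]
Finally, $\eta/2=14/(\Lambda-1)\leq17/\Lambda$, which proves \eqref{eq:rare}.

\section{Proof of Proposition \ref{prop:rice}} \label{app:rice}

Let $P'$ and $P_\circ'$ be the two outage probabilities with the same $\dv{\Sigma}$ and $\gth$, but with $\dv{\mu}=\dv{0}$. Theorems \ref{thm:e} and \ref{thm:exact} give $P'\geq cP_\circ'$.

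The density of $\mathcal{CN}(\dv{\mu},\dv{\Sigma})$ with respect to $\mathcal{CN}(\dv{0},\dv{\Sigma})$ is $\exp(-\kappa+2\operatorname{Re}\dv{\mu}^H\dv{\Sigma}^{-1}\dv{h})$. The outage region is invariant under $\dv{h}\mapsto-\dv{h}$. Averaging over the two signs and using $\cosh\geq1$, we obtain $P\geq e^{-\kappa}P'$.

For independent branches, the density of the Rician power gains with respect to the Rayleigh ones is
\[
\prod_{i=1}^M e^{-K}I_0\big(2\sqrt{Kx_i}\big)\leq\exp\Big(-MK+K\sum_{i=1}^M x_i\Big),
\]
because $I_0(2\sqrt{y})=\sum_k y^k/(k!)^2\leq e^y$. In outage, $\sum_ix_i\leq MH(\dv{x})/m\leq M\gth/m$. Hence $P_\circ\leq e^{-MK(1-\gth/m)}P_\circ'$. Combining the three inequalities proves the proposition.

\end{document}
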